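# Polynomial Average Time, in Levin's Sense, for Random k-Satisfiability Below Any Ratio Reached by a Heuristic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized algorithm for the k-Satisfiability problem, with $k\ge 3$ fixed, is presented and analyzed on random instances having a constant ratio of clauses to variables. The algorithm always finds a solution or proves that there is none, and it uses an arbitrary heuristic as a subroutine. Suppose the heuristic runs in polynomial time and, for all large sizes, finds a solution with at least inverse polynomial probability at ratio $\beta$. It is shown that at every fixed ratio $\alpha<\beta$ the algorithm runs in polynomial average time in the sense of Levin. That is, for every $\gamma>0$ it halts, with probability at least $1-\gamma$, in time polynomial in $1/\gamma$ and the number of variables. With known heuristics this gives polynomial average time for 3-Satisfiability at every ratio below 3.52 and, for large $k$, at ratios up to $(1-o_k(1))2^k\ln k/k$.

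## 1. Introduction

This paper relates three ways of saying that random instances of the k-Satisfiability problem (k-SAT) are easy. A polynomial time heuristic may find a solution with probability bounded away from zero. It may find one with probability approaching 1. Or an algorithm which decides every instance may run in polynomial average time. Instances are drawn from the model $M(n,r,k)$, which has $n$ independent random clauses of $k$ literals over $r$ variables.

In [6] Chao and Franco obtained results of the first two kinds for the Unit-Clause heuristic and a generalization of it, at ratios $n/r$ of order $2^k/k$. They offered these as evidence about Backtrack algorithms, which must decide every instance. In [7] and [11] the range in which the success probability approaches 1 was extended. In [13] and [14] it was shown that greedy heuristics solve 3-SAT with probability bounded away from zero at ratios below 3.52. In [8] a heuristic was shown to succeed with probability approaching 1 up to ratio $(1-o_k(1))2^k\ln k/k$. In [10] it was shown that the probability that a solution exists has a sharp threshold, and in [5] that the location of this threshold converges. The last two results do not produce solutions.

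Much less is known about average time. In [4] simple Backtracking was shown to need exponential average time at constant ratios. Polynomial average time has been obtained under other distributions, such as the constant-density model [12] and dense instances with a planted solution [15]. The heuristics above may be viewed as errorless algorithms which abandon a small fraction of the instances [3, Section 8.1]. But average time is governed by the abandoned instances, down to sets of exponentially small probability, and some of these instances have no solution. General methods for reducing the failure probability of errorless algorithms, as in [2], require an algorithm for a different problem. We know of no earlier polynomial average time result for $M(n,r,k)$ at ratios of order $2^k/k$.

In this paper it is shown that the weakest of the three statements implies the strongest at every smaller ratio, whatever the heuristic. Fix $k\ge3$ and $0<\alpha<\beta$. Suppose a heuristic $A$ finds a solution with probability at least $\epsilon$ at ratio $\beta$ whenever the number of variables is between $r$ and $2r$. We give an algorithm which is always correct and which, under $M(n,r,k)$ with $n\le\alpha r$, satisfies
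$$pr\Big(\text{more than } (r/\epsilon\gamma)^{C}\text{ steps and calls of }A\text{ are made}\Big)\le\gamma\qquad\text{for all }0<\gamma<1 .$$
The constant $C$ depends only on $k,\alpha,\beta$. When $A$ runs in polynomial time and $1/\epsilon$ is polynomial, this is polynomial average time in the sense of Levin [16]. We do not claim that the plain expectation of the running time is polynomial.

Several known ideas are used. Steering a random input by relative changes in an estimated conditional probability is taken from Etesami, Mahloujifar and Mahmoody [9]. Comparing short clauses with full ones, and squaring a failure probability by trying both values of a variable, are taken from Carenini's work on the existence of solutions [5], as presented in [18]. The counting in Lemma 6 is in the spirit of Moser [17]. The closure operation in the proof of Theorem 2 is of a kind familiar in proof complexity [1].

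## 2. k-Satisfiability and The Probabilistic Model

A literal is a variable $x$ or its complement $\bar x$. A $j$-clause is a list of $j$ literals on distinct variables, and "clause" alone means $k$-clause. A truth assignment satisfies a clause if it makes one of its literals true. An instance is a list of clauses, and a solution is an assignment which satisfies all of them.

Under $M(n,r,k)$ the $n$ clauses are chosen uniformly and independently over $r$ variables. We also use the model $P(r,p)$, in which order is ignored and each of the $2^k\binom rk$ clauses occurs an independent Poisson number of times with mean $p$. This is the same as drawing a Poisson number of uniform clauses.

A *heuristic* is any randomized procedure which maps an instance to an assignment. An algorithm is *complete* if it always outputs a solution or correctly reports that there is none. It runs in *polynomial average time* if its running time $T$ satisfies $E\{T^c\}=O(r)$ for some constant $c>0$ [3], [16]. The expectation is over the instance and the coins of the algorithm.

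Throughout, $k\ge3$, $0<\alpha<\beta$ and a heuristic $A$ are fixed, and $n\le\alpha r$. Let $\epsilon>0$ be a lower bound on the probability that $A$ finds a solution under $M(\lfloor\beta N\rfloor,N,k)$ for all $r\le N\le2r$. The algorithms are not told $\epsilon$. Until Theorem 4 a call of $A$ counts as one step, and all constants depend only on $k,\alpha,\beta$. The constant $\eta>0$ is chosen last and is as small as needed. We assume that $r$ is large, since small instances can be searched exhaustively.

We suppose that random choices are made exactly. Making them to $O(r)$ bits of precision changes the probabilities below by at most $e^{-r}$ and costs a polynomial factor in time.

## 3. The Algorithms *NEAR* and *DECIDE*

The algorithm *NEAR* uses $A$ to find an assignment whose unsatisfied clauses are covered by very few variables. The complete algorithm *DECIDE* uses *NEAR*. Both involve an integer *level* $K$ with $\ln r\le K\le\eta r$. The aim at level $K$ is to spend $e^{O(K)}$ steps and to fail with probability $O(e^{-K})$.

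Choose $\alpha<\alpha_1<\alpha_2<\beta$ and $0<\delta<1/5$ such that $\alpha_2(1+4\delta)^k+\delta<\beta$. Put
$$n_1=\lfloor\alpha_1r\rfloor,\qquad p=\frac{\alpha_2r}{2^k\binom rk},\qquad D=\lceil\delta r\rceil,\qquad N=r+4D,\qquad b=\frac{\delta^2}{2},$$
$$d=\frac{12K}{\delta^2},\qquad K'=3K+3d\ln(4k),\qquad\theta=\frac{4K'}{D},\qquad\xi=\frac{e^{-K'}}{6N},\qquad R=\Big\lceil\frac{N^{k+1}}{\xi^2}\Big\rceil .$$
Then $K'=O(K)$, $\theta=O(K/r)$ and $1/N\le\theta\le1$.

*NEAR* builds an auxiliary instance on variables $y_1,\dots,y_N$ out of $N$ *stars* and $D$ *spare clauses*. The star of $y_i$ is a collection of clauses whose variable of largest index is $y_i$. When a star is drawn at random, each possible clause occurs an independent Poisson number of times with mean $p$. A spare clause is drawn uniformly over all $N$ variables.

A *state* $s$ consists of the contents of an initial segment of the stars, an initial segment of the spare clauses, and a set of *demands*. A demand is a literal or a $(k-1)$-clause.

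A *trial* from $s$ draws the remaining stars and spare clauses, and fails if there are now more than $\lfloor\beta N\rfloor$ clauses. Otherwise it adds uniform clauses to reach this number, puts clauses and literals in random order, and calls $A$. It succeeds if the assignment returned satisfies all stars, spare clauses and demands. Let $v(s)$ be the probability of success, and let the estimate $u(s)$ be the fraction of successes in $R$ trials.

If $X$ is a random state, $Best(X)$ is a state of largest estimate among $R$ independent samples of $X$. Within a run of *NEAR*, the values of $u$ and $Best$ are computed with separate coins when first needed, and then stored. The *star extension* of $s$ is the random state obtained by drawing the next star. The *clause extension* is obtained by drawing the next spare clause.

Some input variables will be *placed*, that is, identified with variables $y_i$. Demands are added in two ways.

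* Let $l$ be a literal. Add $l$ to the demands, try every clause as the next spare clause, and let $s\oplus l$ be the resulting state of largest estimate.
* Let $T$ be a collection of $(k-1)$-clauses on placed variables, and let $y$ be the variable of the next star. For $a\in\{y,\bar y\}$, obtain $X_a(T)$ by adding $T$ to the demands and drawing that star subject to one condition: its clauses made of $a$ and $k-1$ literals on placed variables are exactly the members of $T$ with $a$ appended. Let $s\oplus T$ be whichever of $Best(X_y(T))$ and $Best(X_{\bar y}(T))$ has the larger estimate. If $T$ is empty, let $s\oplus T=s$.

We call $l$ *blocked* at $s$ if $u(s\oplus l)<u(s)/(4k)$, and likewise for $T$.

*SETTLE*$(s)$:

> While $u(Best(X))\ge(1+\theta)u(s)$ for $X$ the star or clause extension of $s$, do $s\leftarrow Best(X)$
>
> Return $s$

*FORCE*$(s,T)$:

> If $T$ is not blocked at $s$ Then Return *SETTLE*$(s\oplus T)$
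>
> List $T$ in random order as $c_1,\dots,c_t$
>
> Let $j$ be least such that $(c_1,\dots,c_j)$ is blocked at $s$
>
> $s_1\leftarrow$ *SETTLE*$(s\oplus(c_1,\dots,c_{j-1}))$
>
> If every literal of $c_j$ is blocked at $s_1$ Then Fail
>
> $s_2\leftarrow$ *SETTLE*$(s_1\oplus l)$, where $l$ is the first literal of $c_j$ not blocked at $s_1$
>
> If $(c_{j+1},\dots,c_t)$ is blocked at $s_2$ Then Fail
>
> Return *SETTLE*$(s_2\oplus(c_{j+1},\dots,c_t))$

The input of *NEAR* has $n_1$ clauses over $r$ variables. To give up is to output an arbitrary assignment. For a literal $l$, let $T_l$ be obtained by deleting $l$ from the input clauses which contain $l$ and whose other variables are all placed.

*NEAR*$(I,K)$:

> Draw a Poisson number with mean $\alpha_2r$, and give up unless it lies in $[n_1,\beta r]$
>
> Add uniform clauses to $I$ until it has this many
>
> $s\leftarrow$ the empty state; $U\leftarrow\emptyset$
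>
> Repeat
>> With probability $\delta$, set $s\leftarrow Best(\text{star extension of }s)$
>>
>> Otherwise
>>> Let $x$ be the first untried variable of $I$, and $y$ the variable of the next star
>>>
>>> Take the clauses of $I$ whose variables are $x$ and $k-1$ placed variables, and rename $x$ as $y$
>>>
>>> Obtain $s'$ by using these in the star of $y$ and drawing at random the clauses of that star which involve an earlier $y_i$ not identified with an input variable
>>>
>>> If $u(s')\ge u(s)/(1+b)$ Then $s\leftarrow s'$ and place $x$ at $y$, Else add $x$ to $U$
>>
>> If $(1+b)^{|U|}>e^{3K}u(s)$, or $r+3D$ iterations have been made, Then give up
>
> Until every variable of $I$ has been tried
>
> $s\leftarrow$ *SETTLE*$(s)$
>
> For each $x\in U$
>> If *FORCE*$(s,T_{\bar x})$ returns a state Then replace $s$ by it and set $x$ *true*
>>
>> Else If *FORCE*$(s,T_x)$ returns a state Then replace $s$ by it and set $x$ *false*
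>>
>> Else call $x$ *lost* and set it arbitrarily
>
> Make $R$ new trials from $s$, and give up if none succeeds
>
> Output the values of the placed variables in a successful trial, with the values set on $U$

If the first loop ends normally then $|U|\le3K/\ln(1+b)\le d$ and $u(s)\ge e^{-3K}$. Along any chain of states adopted afterwards, the estimate is divided by at most $4k$ on at most $3d$ occasions. So all these states have $u(s)\ge e^{-K'}$. Since $u\le1$, the chain contains at most $K'/\ln(1+\theta)\le D/2$ moves of *SETTLE*. As $3d+D/2<D-1$, the stars and spare clauses never run out. It follows that *NEAR* always takes $r^{O(1)}R^2=e^{O(K)}$ steps.

We turn to *DECIDE*. A *script* is a sequence of pairs $(i,j)$ with $0\le i,j\le k$ and $i\ne j$. It directs a walk outward from a set $Z$ of variables.

*TRACE*$(I,Z,\omega)$:

> $W\leftarrow Z$; $J\leftarrow I$; $H\leftarrow\emptyset$
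>
> For each pair $(i,j)$ of the script $\omega$ in turn
>> Visit the first unvisited clause $c$ of $I$ which has a variable in $W$, or leave the loop if there is none
>>
>> If $i\ne0$ Then add the variable of the $i^{th}$ literal of $c$ to $W$
>>
>> If $i=0$ Then add the $j^{th}$ literal of $c$ to $H$
>>
>> If $j\ne0$ Then replace the $j^{th}$ literal of $c$ by a blank in $J$
>
> Return $(W,J,H)$

A *completion* of $J$ fills each blank with a uniform literal whose variable does not occur elsewhere in that clause, and appends $n_1-n$ uniform clauses. With constants $C_0,\dots,C_3$ to be fixed in Section 4, put
$$m=\frac{C_0K}{\ln(r/K)},\qquad L=C_1K,\qquad\rho=\frac{C_2L}{\ln(r/L)} .$$

*DECIDE*$(I)$:

> For $K=\lceil\ln r\rceil$ to $\lfloor\eta r\rfloor$
>> If some set of at most $\rho$ clauses of $I$ has no solution Then Output("no solution exists") and halt
>>
>> For each set $Z$ of at most $m$ variables and each script $\omega$ of length at most $L$
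>>> $(W,J,H)\leftarrow$ *TRACE*$(I,Z,\omega)$
>>>
>>> Do $\lceil re^{C_3L}\rceil$ times
>>>> $\sigma\leftarrow$ *NEAR*(a new completion of $J$, $K$)
>>>>
>>>> If some assignment agreeing with $\sigma$ outside $W$ satisfies $I$ Then Output it and halt
>
> Decide $I$ by exhaustive search

*DECIDE* is clearly complete. There are at most $(er/m)^m\le e^{3C_0K}$ sets $Z$. Similarly there are $e^{O(K)}$ sets of at most $\rho$ clauses. There are $e^{O(K)}$ scripts, and $|W|\le m+L$. Hence level $K$ takes $e^{O(K)}$ steps on every input.

## 4. Analysis of *NEAR* and *DECIDE*

In this section it is shown that level $K$ decides the instance with probability at least $1-4e^{-K}$ once $K\ge\ln(r/\epsilon)$. The first loop of *NEAR* fits all but $O(K)$ variables into an instance on which $A$ still has a chance of success. The second loop recovers all but $O(K/\ln(r/K))$ of those left out, and a set of this size can be guessed in $e^{O(K)}$ attempts. *DECIDE* then makes repairs outward from that set. A repair spreads only when it meets an improbable literal, and an instance rarely contains many of these.

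Consider *NEAR* first. We may regard $u$ and $Best$ as tables filled in before the run, independently of the input.

**Lemma 1:**

With probability $1-e^{-\Omega(r)}$, every state $s$ and every random state $X$ to which $Best$ can be applied satisfy
$$|u(s)-v(s)|\le\xi,\qquad pr\big(u(X)>u(Best(X))\big)\le\xi .\tag{1}$$

**Proof:**

A state with more than $\beta N$ clauses has $u=v=0$. Disregarding such states, there are at most $\exp(N^k)$ choices for $s$ and for the law of $X$. For each choice the first inequality fails with probability at most $2e^{-2R\xi^2}$, by Hoeffding's inequality. The second fails with probability at most $(1-\xi)^R$. ∎

Until Theorem 1, fix tables satisfying (1), and suppose that after padding $I$ has law $P(r,p)$. The padding achieves this except on an event of probability $e^{-\Omega(r)}$. If $X$ is either extension of $s$ then $E\{v(X)\}=v(s)$, so
$$E\{u(X)\}\ge u(s)-2\xi.\tag{2}$$

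**Lemma 2:**

If $K\ge\ln(r/\epsilon)$, the first loop gives up with probability at most $2e^{-2K}+e^{-\Omega(r)}$.

**Proof:**

Let $\Phi=(1+b)^{|U|}/u(s)$. By the choice of $\delta$, a trial from the empty state has at most $\lfloor\beta N\rfloor$ clauses with probability at least $1/2$. Given this, the input of $A$ has law $M(\lfloor\beta N\rfloor,N,k)$. So initially $u(s)\ge\epsilon/2-\xi\ge e^{-K}$ and $\Phi\le e^K$.

Consider an iteration which starts from $s$, so that $u(s)\ge e^{-3K}$. Let $X$ be the star extension of $s$. The clauses of $I$ used to form $s'$ have not been looked at before, so $s'$ has the law of $X$. Put
$$u^*=u(Best(X)),\qquad a=E\{\min(u(X),u^*)\},\qquad f=\frac{\min(u(X),u^*)}{a},\qquad t=1-\frac a{u^*}.$$
By (1) and (2), $a\ge u(s)-3\xi\ge(1-\frac1{2N})u(s)$. Also $E\{f\}=1$ and $0\le f\le1/(1-t)$.

Apart from a factor $(1-\frac1{2N})^{-1}$, the iteration multiplies $\Phi$ by at most $1-t$ in the first branch, and by at most $g=\min(1/f,1+b)$ in the second. Checking the cases $f\le1$ and $f>1$ gives
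$$g-1\le(1+b)(1-f)_+-(1-t)(f-1)_+ .$$
Since $f-1\le tf$, we have $E\{(1-f)_+\}=E\{(f-1)_+\}\le t$. Hence
$$E\{g\}-1\le\min\big(b,\ t(b+t)\big)\le\delta t,$$
where the second term of the minimum is used if $t\le\delta/2$ and the first otherwise. Therefore $\delta(1-t)+(1-\delta)E\{g\}\le1$.

There are at most $N$ iterations, so the final value of $\Phi$ has expectation at most $2e^K$. It exceeds $e^{3K}$ with probability at most $2e^{-2K}$. Finally, $r+3D$ iterations are made only if at least $3D$ of them take the first branch. The expected number which do so is at most $2D$, and Chernoff's bound applies. ∎

Call a state *settled* if it is returned by *SETTLE*. Call $T$ a *Poisson collection* if each $(k-1)$-clause on the placed variables occurs in it an independent Poisson number of times with mean $p$. Its expected size $\mu$ is $O(1)$.

**Lemma 3:**

At a settled state $s$,

a) the number of blocked literals is $O(N\theta^{1/k})$;

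b) a Poisson collection is blocked with probability at most $2\sqrt\theta$.

**Proof:**

Write $u=u(s)$. Let $X$ be either extension of $s$, and let $q=pr(u(X)\le u/2)$. Since $s$ is settled, (1) and (2) give $u-2\xi\le(1+\theta)u-qu/2+\xi$. As $u\ge e^{-K'}$,
$$q\le2\theta+6\xi/u\le3\theta.\tag{3}$$

a) Let $X$ be the clause extension, and suppose all $k$ literals of the new clause are blocked. A successful trial makes one of them true. Therefore $v(X)\le k(u/(4k)+\xi)$, and so $u(X)\le u/2$. If $h\ge2k$ literals are blocked, this happens with probability at least $((h-2k)/2N)^k$. By (3), $h\le2k+2N(3\theta)^{1/k}$.

b) Let $X$ be the star extension, with new variable $y$. Take the clauses of the star made of $y$ and $k-1$ literals on placed variables, and delete $y$ to obtain $T'$. Obtain $T''$ from $\bar y$ in the same way. These are independent Poisson collections.

An assignment which satisfies the star satisfies all of $T'$ or all of $T''$. Hence $v(X)\le v(X')+v(X'')$, where $X'$ and $X''$ are obtained from $X$ by adding the demands $T'$ and $T''$ respectively. Given $T'$, the state $X'$ has the law of $X_y(T')$, and similarly for $X''$. So by (1), outside an event of probability $2\xi$, if both collections are blocked then $u(X)\le u/(2k)+3\xi\le u/2$. By (3) the square of the probability in b) is at most $3\theta+2\xi\le4\theta$. ∎

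**Lemma 4:**

If $s$ is settled and $T$ is a Poisson collection, *FORCE*$(s,T)$ fails with probability $O(\theta^{(k-1)/k})$.

**Proof:**

Generate $T$ as the first $t$ terms of a sequence $c_1,c_2,\dots$ of independent uniform $(k-1)$-clauses, where $pr(t=i)=\pi_i=e^{-\mu}\mu^i/i!$.

For a given $j$, the state $s_1$ is determined by $c_1,\dots,c_{j-1}$, and $c_j$ is independent of these. Also $\sum_{j\ge1}pr(t\ge j)=\mu$, which is $p$ times the number of possible $(k-1)$-clauses. By Lemma 3a, the first kind of failure has probability at most $p\cdot O(N\theta^{1/k})^{k-1}=O(\theta^{(k-1)/k})$.

The second kind requires $t=j+i$, where $(c_1,\dots,c_j)$ is blocked at $s$ and the next $i$ terms are blocked at $s_2$. The state $s_2$ is determined by $c_1,\dots,c_j$. Since $\pi_{j+i}\le e^\mu\pi_j\pi_i$, we may sum first over $i$ and then over $j$, using Lemma 3b each time. The result is at most $4e^\mu\theta$. ∎

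**Theorem 1:**

There is a constant $C_0\ge1$ with the following property. Let $\ln(r/\epsilon)\le K\le\eta r$, and let the input have law $M(n_1,r,k)$. Then, with probability at least $1-e^{-K}$, there is a set $Z$ of at most $m$ variables such that the output of *NEAR* satisfies every clause having no variable in $Z$.

**Proof:**

Suppose the first loop ends normally. The last state has $v(s)\ge e^{-K'}-\xi$, so one of the final trials succeeds except with probability $e^{-\Omega(r)}$. A clause with no variable in $U$ belongs to a star, and is then satisfied. So is a clause with exactly one variable in $U$, unless that variable is lost: either the value of the variable satisfies it or a demand does.

Let $Y_1$ be the number of lost variables and $Y_2$ the number of clauses with two or more variables in $U$. Both are taken to be zero if the first loop gives up. It suffices to bound $Y_1+Y_2$.

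Let the *record* of the first loop consist of the branches taken, the variables placed and the stars adopted. For $x\in U$, let $q_x$ be the probability, given the record before $x$ was tried, that $x$ would enter $U$.

Condition on a record which ends normally. Of the clauses containing $x\in U$, the loop has looked only at those whose other variables were placed before $x$. All it has retained about them is that an event of probability $q_x$ occurred. Different variables $x$ involve disjoint sets of clauses and coins. Hence the pairs $(T_x,T_{\bar x})$, $x\in U$, are independent, and the law of each is at most $1/q_x$ times the law of two independent Poisson collections. The clauses counted by $Y_2$ have not been looked at. So $Y_2$ is an independent Poisson variable with mean $O(d^2/r)=O(K^2/r)$.

Apply Lemma 4 to both values of $x$. Given the record and the treatment of the earlier members of $U$, the variable $x$ is lost with probability at most $\kappa/q_x$, where
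$$\kappa=O(\theta^{2(k-1)/k})=O\big((K/r)^{4/3}\big).$$
Let $z=(r/K)^{1/3}$. Then
$$E\{(1+z)^{Y_1+Y_2}\mid\text{record}\}\le e^{O(zK^2/r)}\prod_{x\in U}(1+z\kappa/q_x).$$
As the first loop runs, each variable tried contributes to this product a factor with conditional expectation at most $1+z\kappa$. Hence
$$E\{(1+z)^{Y_1+Y_2}\}\le e^{O(zK^2/r)+rz\kappa}=e^{O(K)}.$$
Since $z^m=e^{C_0K/3}$, Markov's inequality gives $pr(Y_1+Y_2>m)\le e^{-2K}$ for large $C_0$. With Lemmas 1 and 2, the total probability of failure is at most $3e^{-2K}+e^{-\Omega(r)}\le e^{-K}$. ∎

Now consider *DECIDE*. Let $I$ have law $M(n,r,k)$ and let $C_1=\lceil3C_0\rceil+3$. For the next three lemmas fix a level $K$ and a set $Z$ of at most $m$ variables.

Let $J$ be an instance of $n$ clauses with at most one blank per clause, and let $H$ be a set of literals. Run *NEAR* on a completion of $J$. Define $V(J,H)$ to be the probability that the output makes all of $H$ true and satisfies every clause of the completion having no variable in $Z$. For a constant $\Lambda$, call a literal $l$ *stuck* for $(J,H)$ if
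$$V(J,H\cup\{l\})<V(J,H)/\Lambda .$$

**Lemma 5:**

For every constant $\lambda\ge1$ there are constants $\Lambda\ge4$ and $\eta_0>0$ such that the following holds. If $|Z|\le r/(4\lambda)$ and $V(J,H)\ge e^{-\eta_0r}$, then at most $r/\lambda$ literals are stuck for $(J,H)$.

**Proof:**

Otherwise there is a set $Y$ of $t\ge r/(4\lambda)$ stuck literals on distinct variables outside $Z$. Given the event defining $V(J,H)$, the expected number of true literals of $Y$ is less than $t/\Lambda$. So with probability at least $V(J,H)/2$ that event occurs and at most $2t/\Lambda$ literals of $Y$ are true. In that case none of the $n_1-n$ appended clauses consists entirely of false literals of $Y$.

A uniform clause lies within a given set of at least $t/2$ literals of $Y$ with probability at least $(20\lambda)^{-k}$. Put $\eta_0=(\alpha_1-\alpha)(20\lambda)^{-k}/4$. The probability that no appended clause lies within that set is at most $e^{-3\eta_0r}$. The true literals of $Y$ can be chosen in at most $(e\Lambda/2)^{2r/\Lambda}$ ways, which is at most $e^{\eta_0r}$ for large $\Lambda$. Thus $V(J,H)\le2e^{-2\eta_0r}$, a contradiction. ∎

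Consider a step of *TRACE* which makes a blank. Let $J'$ be the instance just after the step, and $H$ the set of literals just before it. For each literal $l$ which may fill the new blank, let $J'[l]$ be the result of filling it, and define
$$g(l)=\frac{V(J'[l],H)}{V(J',H)}+\lambda\chi(l).$$
The quotient is taken to be 0 if its denominator is 0. The term $\chi(l)$ is 1 if $V(J',H)\ge e^{-\eta_0r}$ and $l$ is stuck for $(J',H)$, and is 0 otherwise. Now $V(J',H)$ is the average of $V(J'[l],H)$ over at most $2r$ literals. Together with Lemma 5 this gives
$$\sum_l g(l)\le3r.\tag{4}$$

A step $(i,j)$ with $i,j\ne0$ is said to *forget* the literal it blanks. The *weight* of a script is the product of $g(l)$ over the forgotten literals $l$, each with the function $g$ of its own step. As an exception, the weight is 0 if the variable of some forgotten literal is in $W$ at the start of its step. Put $B=6e\,k(k+1)$.

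**Lemma 6:**

With probability at least $1-e^{-L}$, every script of length at most $L$ has weight at most $B^L$.

**Proof:**

Fix a script. Let $l_1,\dots,l_t$ be the forgotten literals in order, and let $W_h$ be the set $W$ at the start of the step which forgets $l_h$. Condition on the exception not occurring, on the sequence of indices of the visited clauses, and on all entries of $I$ other than $l_1,\dots,l_t$. These data determine every $W_h$.

The variable of $l_h$ lies outside $W_h$ and does not occur elsewhere in its clause. Conversely, every choice of $l_1,\dots,l_t$ obeying these restrictions produces the same data. Indeed, up to the visit of its clause we have $W\subseteq W_h$, so $l_h$ has no effect on which clause is visited. After that visit its clause is never consulted again. So the $l_h$ are conditionally independent, and each is uniform on a set of at least $2(r-m-L-k)\ge r$ literals.

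The function $g$ used for $l_h$ depends on an instance in which $l_1,\dots,l_h$ are blank. It is therefore determined by the data and $l_{h+1},\dots,l_t$. Average over $l_1$, then over $l_2$, and so on. By (4) each average contributes a factor of at most 3, so the expected weight is at most $3^L$. There are at most $2(k(k+1))^L$ scripts, and Markov's inequality completes the proof. ∎

**Lemma 7:**

There are constants $C_2$ and $0<\nu\le1/4$, depending only on $k$ and $\alpha$, such that if $|Z|\le\nu L$ then each of the following holds with probability at least $1-e^{-L}$.

a) Every set of $h\le4L$ clauses has more than $(k-1)h-\rho/2$ variables outside $Z$.

b) If a set $Q$ of $h\le2\nu L$ clauses has at most $(k-1)h$ variables outside $Z$, then fewer than $L$ clauses of $I$ contain a variable of $Z$ or of $Q$.

**Proof:**

Let $w\le r$ and $x\ge0$. Count the pairs consisting of a set $Q$ of $h$ clauses and a set $Y$ of $y$ variables such that all variables of $Q$ lie in $Z\cup Y$, $|Z|+y\le w$, and $(k-1)h-y\ge x$. Summing over the allowed $h$ and $y$, their expected number is at most
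$$\sum_{h,y}\frac{(\alpha r)^h}{h!}\,\frac{r^y}{y!}\Big(\frac wr\Big)^{kh}\le e^{(\alpha+1)w}\Big(\frac wr\Big)^x.\tag{5}$$

a) Take $w=5kL$ and $x=\rho/2$. For small $\eta$ we have $w/r\le(L/r)^{1/2}$, so (5) is at most $\exp(5k(\alpha+1)L-C_2L/4)$. Let $C_2=20k(\alpha+1)+4$.

b) Take $w=(2k+1)\nu L$ and $x=0$. For a given pair, the clauses outside $Q$ meet $Z\cup Y$ independently, each with probability at most $kw/r$. By the exponential moment bound, at least $L/2$ of them do so with probability at most $\exp(e^4k\alpha w-2L)$. The product of this with (5) is at most $e^{-L}$ for small $\nu$. Finally $|Q|\le L/2$. ∎

We can now fix the remaining constants. Let $\lambda=B^{1/\nu}$, take $\Lambda$ and $\eta_0$ from Lemma 5, and let $C_3=\ln(eB\lambda\Lambda)$. For small $\eta$, at every level,
$$m\le\nu L,\qquad\rho\le\nu L,\qquad m\le r/(4\lambda),\qquad C_3L\le\eta_0r .$$

**Theorem 2:**

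If $\ln(r/\epsilon)\le K\le\eta r$, then *DECIDE* halts by the end of level $K$ with probability at least $1-4e^{-K}$.

**Proof:**

A completion of $I$ has law $M(n_1,r,k)$. By Markov's inequality, except with probability $2e^{-K}$, the instance $I$ is such that the conclusion of Theorem 1 holds for its completion with probability at least $1/2$. Then one of the at most $e^{3C_0K}$ sets $Z$ has
$$V(I,\emptyset)\ge e^{-L}.\tag{6}$$
Except with probability $3e^{3C_0K-L}\le e^{-K}$, the conclusions of Lemmas 6 and 7 hold for all $Z$ at once.

Fix such an $I$, and a set $Z$ satisfying (6). We may assume that every set of at most $\rho$ clauses has a solution, since otherwise the algorithm halts. We construct a script which is likely to lead to a solution of $I$.

*The construction.* Along with the script we build a partial assignment $\tau$ and a set of *secured* clauses, all satisfied by $\tau$. Every variable of $W$ will be assigned by $\tau$, and every literal of $H$ will be true under $\tau$.

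Call a set $Q$ of unsecured clauses *tight* if $|Q|\le2L$ and $Q$ has at most $\frac32|Q|$ unassigned variables. To *close* is to take a largest tight set, possibly empty, assign all its unassigned variables so that its clauses are satisfied, and secure them.

Begin by regarding the variables of $Z$ as assigned, and close. The values on $Z$ are chosen as part of this first closure. Then, as long as the script has fewer than $L$ pairs and *TRACE* has a next clause $c$ to visit, extend the script as follows.

1. If $c$ is secured, append $(i,0)$, where the $i^{th}$ literal of $c$ is true under $\tau$.

If $c$ is not secured, choose two positions $i\ne j$ of $c$ holding unassigned variables. Let $l$ be the $j^{th}$ literal, and let $g$ be the function which results from blanking it.

2. If $g(l)\ge\lambda$, append $(i,j)$ and make the $i^{th}$ literal true under $\tau$. Secure $c$, and close.
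3. If $g(l)<\lambda$, append $(0,j)$ and make $l$ true under $\tau$. Secure $c$, and close.

*The construction can be carried out.* We first show that all the sets taken for closure contain together fewer than $\rho$ clauses. Suppose this has held so far and a new largest tight set has been taken. List the secured clauses in the order in which they were secured, followed by this set. The list has at most $L+\rho+2L\le4L$ members.

Every assigned variable belongs to $Z$ or to a clause already secured. A clause secured in case 2 or 3 has a variable in $W$, so it brings at most $k-1$ new variables outside $Z$. A tight set $Q$ brings at most $\frac32|Q|\le(k-1)|Q|-\frac12|Q|$. Lemma 7a now gives the claim.

In particular a largest tight set has at most $L$ members. So after each closure:

$(*)$ every nonempty set $Q$ of at most $L$ unsecured clauses has more than $\frac32|Q|$ unassigned variables.

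Otherwise $Q$ could have been added to the set just closed, giving a larger tight set. By $(*)$, an unsecured clause has the two positions required above.

The first closure is possible because every set of at most $\rho$ clauses has a solution. Before any later closure, just one variable has been assigned since $(*)$ last held. So every subset $Q'$ of the tight set still has at least $|Q'|$ unassigned variables. By Hall's theorem each clause of the tight set can be given its own unassigned variable, and can be satisfied by it.

*The construction ends before $L$ pairs are used.* A forgotten literal is unassigned at its step, so its variable is not in $W$. Each use of case 2 therefore multiplies the weight by at least $\lambda$. By Lemma 6, case 2 is used at most $\nu L$ times. Case 1 applies only to clauses secured by closure, so it is used at most $\rho\le\nu L$ times.

Let $Q$ be the set of clauses visited in these two cases. Each of them has a variable in $Z$ or in an earlier member of $Q$, so $Q$ satisfies the hypothesis of Lemma 7b. Every variable of $W$ belongs to $Z$ or to $Q$. Hence fewer than $L$ clauses meet $W$, and the construction ends because all of them have been visited.

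*The value $V$ stays large.* We claim that after $t$ pairs, if the script so far has weight $G$, then
$$V(J,H)\ge e^{-L}(\lambda\Lambda)^{-t}/G.\tag{7}$$
For $t=0$ this is (6). Case 1 changes neither $J$ nor $H$. In the other cases $J=J'[l]$, so $V(J',H)>0$ and
$$V(J',H)\ge V(J,H)/g(l).$$
This proves the inductive step in case 2. In case 3, using $G\le B^L$, it gives
$$V(J',H)\ge V(J,H)/\lambda\ge e^{-C_3L}\ge e^{-\eta_0r}.$$
Since $g(l)<\lambda$, it follows that $l$ is not stuck for $(J',H)$. Hence $V(J',H\cup\{l\})\ge V(J,H)/(\lambda\Lambda)$, which proves (7). For the finished script, $V(J,H)\ge e^{-C_3L}$.

*A solution is found.* *DECIDE* tries this $Z$ and this script. Except with probability $e^{-r}\le e^{-K}$, one of its calls of *NEAR* returns an assignment $\sigma$ for which the event defining $V(J,H)$ occurs. Replace $\sigma$ by $\tau$ on $W$.

An unvisited clause has no blank and no variable in $W\supseteq Z$, so it remains satisfied. A clause visited in case 1 or 2 has a literal on a variable of $W$ which is true under $\tau$. A clause visited in case 3 contains a literal of $H$, which is true under both $\sigma$ and $\tau$. So the new assignment is a solution to $I$, and the algorithm halts. ∎

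The main results follow.

**Theorem 3:**

For every $k\ge3$ and $0<\alpha<\beta$ there is a constant $C$ with the following property. Let $A$ be any heuristic which finds a solution under $M(\lfloor\beta N\rfloor,N,k)$ with probability at least $\epsilon$ for all $r\le N\le2r$. Let $n\le\alpha r$ and $0<\gamma<1$. Then under $M(n,r,k)$ the complete algorithm *DECIDE* halts within $(r/\epsilon\gamma)^C$ steps and calls of $A$ with probability at least $1-\gamma$.

**Proof:**

Let $K=\lceil\ln(r/\epsilon\gamma)\rceil$. If $K\le\eta r$, the levels up to $K$ take $e^{O(K)}$ steps. By Theorem 2 they fail to decide $I$ with probability at most $4e^{-K}\le\gamma$. If $K>\eta r$, the whole algorithm, including the exhaustive search, takes $e^{O(r)}=e^{O(K)}$ steps. ∎

**Theorem 4:**

Let $k\ge3$. Suppose a polynomial time heuristic finds a solution under $M(\lfloor\beta r\rfloor,r,k)$ with probability at least $r^{-a}$, for some constant $a$ and all large $r$. Then for every fixed $\alpha<\beta$ there is a complete randomized algorithm which runs in polynomial average time under $M(n,r,k)$ for $n\le\alpha r$.

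**Proof:**

Let $T$ be the running time of *DECIDE*, including the time spent in $A$. By Theorem 3 there is a constant $C'$ such that
$$pr\big(T>(r/\gamma)^{C'}\big)\le\gamma\qquad\text{for all }0<\gamma<1.\tag{8}$$
With $c=1/(2C')$ this says that $pr(T^c>t)\le r/t^2$. Hence $E\{T^c\}\le2\sqrt r$. ∎

**Corollary 1:**

A complete randomized algorithm running in polynomial average time under $M(\lfloor\alpha r\rfloor,r,k)$ exists in each of the following cases:

a) $k\ge3$ and $\alpha<\frac{2^{k-1}}{k}\left(\frac{k-1}{k-2}\right)^{k-2}$;

b) $k=3$ and $\alpha<3.52$;

c) $k\ge3$ and $\alpha<(1-\varepsilon_k)2^k\ln k/k$, where $\varepsilon_k\to0$ is the sequence of [8].

**Proof:**

At every ratio below the stated bound, a polynomial time heuristic finds a solution with probability bounded away from zero. This is shown for a) in [6], for b) in [13] and [14], and for c) in [8]. Apply Theorem 4. ∎

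**Corollary 2:**

For fixed $k\ge3$, the sets of ratios $\alpha$ having the following properties under $M(\lfloor\alpha r\rfloor,r,k)$ all have the same supremum:

a) some polynomial time heuristic finds a solution with at least inverse polynomial probability for all large $r$;

b) some polynomial time heuristic finds a solution with probability approaching 1;

c) a solution exists with probability approaching 1, and some complete randomized algorithm runs in polynomial average time.

**Proof:**

Stopping the algorithm in c) after a large polynomial number of steps gives b), and b) gives a). Suppose a) holds at $\beta$, and let $\alpha<\beta$. Theorem 4 supplies the algorithm in c).

By Theorem 2 with $K=O(\ln r)$, with probability approaching 1 the instance has a solution or contains a set of $O(1)$ clauses with no solution. By Hall's theorem such a set contains $h$ clauses on fewer than $h$ variables, for some $h\ge1$. For bounded $h$ this has probability $O(r^{2h-1-kh})=o(1)$. ∎

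## 5. Conclusions

We have shown, for each fixed $k\ge3$, that a polynomial time heuristic which solves random instances of k-SAT with inverse polynomial probability yields a complete algorithm with polynomial average time at every smaller ratio. Thus an analysis of the expected flow of clauses, such as the one in [6], already controls the instances on which the heuristic fails. Any future increase in the ratio reached by heuristics will carry over in the same way. Conversely, if polynomial average time is impossible at some ratio, then at each larger ratio every polynomial time heuristic has success probability below any given inverse polynomial for infinitely many $r$.

The algorithm is randomized, and its exponent is large and grows as $\alpha$ approaches $\beta$. We have not shown that the plain expectation of its running time is polynomial, and we do not know whether this can be achieved at the same ratios. The structure of k-SAT entered mainly in two places. In Theorem 1 the two values of a variable give independent chances of recovery, and their joint failure has exponent $2(k-1)/k>1$. In Theorem 2 a clause has one literal to continue the repair and another to forget. Finding substitutes for these two facts is the main obstacle to extending the method to the Chromatic Number problem.
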